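# Optimal parallel decomposition for structural learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition by a d-separation tree learns a Bayesian network in two rounds of conditional independence tests, but may use superpolynomially many tests even when every variable has at most two parents. Sequential methods need only $2^d n^{O(1)}$ tests for $n$ variables and in-degree $d$, but remove the variables one at a time. Given an exact d-separation oracle and the bound $d$, we show that a repeated decomposition attains $2^d n^{O(1)}$ tests in $O(d\log n)$ rounds. We also determine, up to a polynomial, the worst-case number of tests for every in-degree and every number of rounds. In particular, for $d=\Theta(\log n)$, learning with polynomially many tests takes $\Theta(\log^2 n)$ rounds. Two other classes that can be learned with polynomially many tests admit no such speed-up. With polynomially many tests, DAGs that are alone in their equivalence class need $\Omega(n)$ rounds, and maximal ancestral graphs of degree five need $\Omega(n/\log n)$ rounds.

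*Keywords:* Bayesian network; Conditional independence test; Decomposition; d-separation tree; Parallel complexity; Structural learning

## 1. Introduction

A Bayesian network describes the conditional independencies among $n$ variables by a directed acyclic graph (DAG). Constraint-based algorithms recover this DAG, up to Markov equivalence, from independence tests [14,16]. They spend two resources: tests, and rounds, where a round is a batch of tests that are chosen together and can run in parallel. Parallel versions of the PC algorithm, for example, use one round for each size of conditioning set [2,6,20].

The decomposition approach of Xie, Geng and Zhao [18] needs only two rounds. The first finds the moral graph, and the second searches for d-separators in all nodes of a d-separation tree at once. Liu, Guo and Jing [8] asked which trees make the second round cheapest. They showed that the minimal trees are the clique trees of minimal triangulations of the moral graph. Even the best tree, however, has a cost exponential in the treewidth of the moral graph, which can be large when every vertex has at most two parents.

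Later algorithms use far fewer tests by working sequentially. For DAGs of in-degree at most $d$, Mokhtarian et al. [9] remove one vertex at a time and use $O(n^2+nd^22^d)$ tests, and they prove that $\Omega(n^2+nd2^d)$ are necessary. Shiragur, Zhang and Uhler [13] use $O(n^5)$ tests when the DAG is alone in its equivalence class. Franquesa Monés, Zhang and Uhler [3] use $n^{O(s)}$ tests when the undirected cliques of the essential graph have size at most $s$. With latent variables, polynomially many tests suffice for maximal ancestral graphs of bounded degree [1]. These results leave open whether the savings in tests can be combined with the parallelism of decomposition.

We answer this question in all three settings. For in-degree $d$, a repeated decomposition reduces the problem to subproblems on at most $d+1$ variables, whatever the treewidth. It uses $2^dn^{O(1)}$ tests in $O(d\log n)$ rounds. A parameter of the algorithm trades rounds for tests, and the trade is optimal throughout. If $Q(n,d,r)$ is the worst-case number of tests needed in $r$ rounds with an exact oracle, then

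$$\log Q(n,d,r)=\Theta\big(\log n+d\log(2+\mu)\big),\qquad \mu=d\Big(\big(1+n/d^2\big)^{1/r}-1\Big),\tag{1}$$

with absolute constants, for all large $n$, all $1\le d<n$ and all $r\ge1$. Thus, for $\log n\le d\le n^{1/3}$, the sequential cost $2^{O(d)}$ is reached at $\Theta(d\log n)$ rounds. For fixed $d\ge4$ and $r$, the exponent of $n$ is $d/(\lfloor r/2\rfloor+1)$ up to an absolute additive constant. In the other two settings, we show that polynomially many tests require a linear or nearly linear number of rounds.

Several ingredients come from earlier work. Recursion on local independence graphs is due to Xie and Geng [17], and recursion on ancestral parts appears in [19]. Our Lemma 1 refines the construction of ancestral sets in [13]. Revealing a random instance one layer per round is a classical way to prove parallel lower bounds [4]. The observation behind our algorithm is that the moral neighbourhood of a vertex contains the family of its last child and no proper descendant of that child. Many families can therefore be isolated simultaneously.

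Section 2 gives notation and definitions. Section 3 constructs the decomposition, and Section 4 proves its optimality. Section 5 treats the two sequential classes, and Section 6 concludes.

## 2. Notation and definitions

Our terminology is mainly that of [5,8].

### 2.1. Undirected graphs and splits

For a graph $H$, the subgraph induced by $X$ is $H_X$, and $H-X$ is obtained by deleting $X$. The set $N_H[v]$ consists of $v$ and its neighbours. The *border* of a component of $H-X$ is its set of neighbours in $X$.

**Definition 1.** A *split* of a vertex set $Y$ in $H$ is a partition $(Y_1,Y_2,K)$ of $Y$ such that $Y_1$ and $Y_2$ are nonempty, no edge joins them, and $K$ is a complete set of at most $d$ vertices, possibly empty.

Replacing $Y$ by $Y_1\cup K$ and $Y_2\cup K$, repeatedly, produces the nodes of a decomposition tree in the sense of [8].

### 2.2. Directed graphs and d-separation

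Let $G$ be a DAG on $V$, with $|V|=n$. The *family* of $x$ is $fa(x)=pa(x)\cup\{x\}$. The set $De(x)$ consists of $x$ and its descendants. We write $An(Z)$ for the smallest ancestral set containing $Z$, and $M(Z)=(G_{An(Z)})^m$ for its moral graph, in which each family is made complete. The words *earlier*, *later* and *last* refer to a fixed topological order, which is used only in the proofs.

We write $u\perp v\mid S$ if $S$ d-separates $u$ and $v$. We use four standard facts [5,16].

- **(D1)** $u\perp v\mid S$ if and only if $S$ separates $u$ from $v$ in $M(S\cup\{u,v\})$.
- **(D2)** If $pa(x)\subseteq S$, $u\notin S$, and $S\cup\{u\}$ is disjoint from $De(x)$, then $u\perp x\mid S$.
- **(D3)** If $A$ is ancestral and disjoint from $S\cup\{u,v\}$, then $u\perp v\mid A\cup S$ in $G$ if and only if $u\perp v\mid S$ in $G_{V\setminus A}$.
- **(D4)** Two vertices have a d-separator exactly when they are nonadjacent. One d-separator for each nonadjacent pair determines the Markov equivalence class.

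Facts (D2) and (D3) follow directly from (D1).

### 2.3. Rounds of tests

A *test* $(u,v,S)$ returns whether $u\perp v\mid S$. This models exact independence tests on a faithful distribution.

**Definition 2.** An *$r$-round algorithm* submits at most $r$ batches of tests, each chosen from the answers to the preceding batches, and outputs an equivalence class. Let $Q(n,d,r)$ be the least $q$ for which some randomized $r$-round algorithm, always using at most $q$ tests, is correct with probability at least $2/3$ on every $n$-vertex DAG of in-degree at most $d$.

Our upper bounds hold for deterministic algorithms. In the lower bounds we may pad a graph with isolated vertices, which affect no answer about the other vertices.

**Example 1.** Take sources $w_1,\dots,w_k$, and give each pair $w_i,w_j$ its own common child $x_{ij}$. The in-degree is two. The sources are complete in the moral graph, so every d-separation tree has a node containing all of them. The cost defined in [8] is then at least $\binom k2 2^{k-2}$.

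## 3. Construction of parallel decompositions

The algorithm alternates between cutting the DAG into ordered blocks and splitting each block along complete separators. We begin with the blocks.

For $T\subseteq V$, the *dependence graph* $\Delta_T$ has vertex set $V\setminus T$, and joins $a$ and $b$ unless $a\perp b\mid T$. We abbreviate $N_{\Delta_T}[a]$ to $N_T[a]$.

**Lemma 1.** *Let $\mathcal T$ be a collection of vertex sets of a DAG $G$. From the graphs $\Delta_T$, $T\in\mathcal T$, one can compute a partition of $V$ into blocks $B_1,\dots,B_l$ with the following properties, where $T\in\mathcal T$ and $a,b\notin T$ are distinct vertices of one block $B$:*

1. *every set $B_1\cup\dots\cup B_i$ is ancestral;*
2. *if $a$ and $b$ are adjacent in $\Delta_T$, then $N_T[a]=N_T[b]$;*
3. *if $a$ and $b$ are connected in $(G_B)^m-T$, then they are adjacent in $\Delta_T$.*

**Proof.** Put $\ell_T(c)=\emptyset$ if $c\in T$ or $N_T[c]$ is complete in $\Delta_T$. Otherwise put $\ell_T(c)=N_T[c]$. We claim that an edge $c\to c'$ implies $\ell_T(c)\subseteq\ell_T(c')$.

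We may assume that $c$ has nonadjacent neighbours $a,b$ in $\Delta_T$. If $c\in An(T)$, the paths given by (D1) from $a$ and $b$ to $c$ both lie in $M(T\cup\{a,b\})-T$, a contradiction. Hence $c\notin An(T)$, and so $c'\notin T$. Any path from a vertex $w$ to $c$ in $M(T\cup\{w,c\})-T$ extends to $c'$ in $M(T\cup\{w,c'\})-T$. Thus $N_T[c]\subseteq N_T[c']$. The latter set contains $a$ and $b$, so it is not complete, and the claim follows.

Put two vertices in one block when their labels agree for every $T$, and order the blocks by increasing $\sum_T|\ell_T|$. The claim gives (1). If the common label of $a$ and $b$ is nonempty, (2) is immediate. Otherwise $a$ and $b$ are adjacent and have complete neighbourhoods, which again gives (2).

For (3), first let $(a,b)$ be an edge of $(G_B)^m-T$. If $a$ and $b$ are adjacent in $G$ or have a common child in $T$, they are adjacent in $\Delta_T$. If they have a common child in $B\setminus T$, the same follows from (2). Applying (2) along a path finishes the proof. □

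**Example 2.** In Example 1, take $\mathcal T=\{\emptyset\}$. The sources form the first block, and each $x_{ij}$ forms its own block. The moral graph of every block is edgeless.

**Definition 3.** A *task* is a triple $(A,X,\mathcal P)$, where $A$ is ancestral, $X\subseteq V\setminus A$, and $\mathcal P$ is a list of sets of size at most $d$. We require that, in the DAG $G_{V\setminus A}$, the border of each component of $M(X)-X$ lies in a member of $\mathcal P$.

While we discuss a task, all graph notions and tests refer to $G_{V\setminus A}$. Such tests are available by (D3). The task *holds* a vertex $x\in X$ if $fa(x)\subseteq X$. We start with $(\emptyset,V,\emptyset)$, which holds every vertex.

Fix an integer $\lambda\ge1$, and put $b=(\lambda-1)d+2$. We use a cover-free family [15]: a collection $\mathcal R$ of subsets of $V$ such that, for all disjoint $I,J$ with $|I|\le d$ and $|J|\le b$, some $R\in\mathcal R$ contains $I$ and avoids $J$.

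A random set of density $d/(d+b)$ serves a given pair $I,J$ with probability at least $\theta$, where
$$1/\theta=(1+b/d)^d(1+d/b)^b\le e^2(e\lambda)^d.$$
For $\lambda=1$ we have $1/\theta=O(d^2)$. There are at most $(n+1)^{d+b}$ pairs, so a union bound gives a family with

$$|\mathcal R|\le d^{O(1)}w_\lambda\log n,\qquad\text{where } w_1=2^d\ \text{ and }\ w_\lambda=(e\lambda)^{d+1}\ \ (\lambda\ge2).\tag{2}$$

A *phase* applies the following steps simultaneously to all tasks with $|X|>d+1$. The other tasks are kept unchanged.

**Step 1 (one round).** Find the graph $\Gamma$ on $X$ that joins $u$ and $v$ unless $u\perp v\mid X\setminus\{u,v\}$.

**Step 2 (one round).** Let $\mathcal T$ consist of the sets $R\cap N_\Gamma[v]$, for $R\in\mathcal R$ and $v\in X$, and of all subsets of the sets $P\cap X$, for $P\in\mathcal P$. Find the dependence graphs $\Delta_T$ of $G_{V\setminus A}$ for $T\in\mathcal T$.

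**Step 3 (no tests).** Partition $V\setminus A$ by Lemma 1. Let $H$ be the graph on $X$ that joins two vertices unless some $T\in\mathcal T$ d-separates them. For each block $B$ meeting $X$, let $A'$ be the union of $A$ and the earlier blocks. Starting from $(A',X\cap B,\mathcal P)$, whenever a triple $(A',Y,\mathcal P')$ has a split $(Y_1,Y_2,K)$ in $H$, replace it by the two triples $(A',Y_i\cup K,\mathcal P'\cup\{K\})$. The triples without a split replace the old task.

**Lemma 2.** *The new triples are tasks. Every vertex held by the old task is held by one of them.*

**Proof.** Fix $B$, and let $M'$ be the graph $M(X\cap B)$ formed in $G_{V\setminus A'}$. By Lemma 1, both $A'$ and $A'\cup B$ are ancestral. Hence $M'$ is a subgraph of $(G_B)^m$ and of the old graph $M(X)$. We show that each triple $(A',Y,\mathcal P')$ arising in Step 3 satisfies:

(i) if a path of $M'$ has its two ends, but no interior vertex, in $Y$, then its ends are adjacent in $H$;

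(ii) the border of each component of $M'-Y$ lies in a member of $\mathcal P'$.

Suppose that $Y=X\cap B$. The vertices of $M'-Y$ lie outside $X$, and every $T\in\mathcal T$ lies inside $X$. Thus Lemma 1(3) gives (i). Each component of $M'-Y$ lies in a component of $M(X)-X$, which gives (ii).

Now consider a split of $Y$. By (i), $K$ separates $Y_1$ from $Y_2$ in $M'$. A component of $M'-(Y_1\cup K)$ therefore either is a component of $M'-Y$, or meets $Y_2$ and has its border in $K$. Since $K$ is complete in $H$, both properties persist. The graph $M(Y)$ formed in $G_{V\setminus A'}$ is a subgraph of $M'$, so (ii) makes each triple a task.

Finally, if the old task holds $x\in B$, then $fa(x)\setminus A'$ lies in $X\cap B$ and is complete in $H$ by (i). Each split keeps it in one of the two parts. □

We next show that the sets shrink. The *cells* of a task are the families of the vertices that it holds and the borders of the components of $M(X)-X$. Each cell has at most $d+1$ vertices.

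**Lemma 3.** *Two vertices are adjacent in $\Gamma$ if and only if they lie in a common cell. The last vertex of a border is not held, and distinct cells have distinct last vertices.*

**Proof.** By (D1), adjacency in $\Gamma$ means that a path of $M(X)$ joins the two vertices and has no interior vertex in $X$. Each cell supplies such paths. Conversely, if such a path has interior vertices, its ends lie in a border. If it is a single edge, its ends lie in a family. That family either lies in $X$ or meets a component of $M(X)-X$, whose border then contains both ends.

Let $C$ be a component of $M(X)-X$ with border $F$, and let $y$ be the last vertex of $C\cup F$. Every vertex of $C$ has a child in $An(X)$, and hence in $C\cup F$. So $y\in F$. A neighbour $c\in C$ of $y$ is neither a child of $y$ nor a parent of a child of $y$ in $An(X)$, since that child would lie in $C\cup F$. Hence $c\in pa(y)$, and $y$ is not held. The parents of $y$ outside $X$ are pairwise adjacent in $M(X)$, so $y$ determines $C$. □

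For $x\in X$, let $\pi(x)$ be the set of $u\in X\setminus De(x)$ that are joined to $x$ in $M(\{u,x\})$ by a path with no interior vertex in $X$. On such a path the neighbour of $x$ is a parent of $x$, because $x$ has no child in $An(\{u,x\})$.

**Definition 4.** A vertex $x\in X$ is *resolved* if, for every $u\in X\setminus(De(x)\cup\pi(x))$, some $T\in\mathcal T$ disjoint from $De(x)\cup\{u\}$ satisfies $u\perp x\mid T$.

**Lemma 4.** *Every $x\in X$ has $|\pi(x)|\le d$. The vertex $x$ is resolved in each of the following cases:*

1. *$x$ is not held;*
2. *$x$ is held, and some $v\in fa(x)$ has at most $(\lambda-1)d$ neighbours in $\Gamma$ that are later than $x$.*

**Proof.** Suppose that $x$ is not held. Its parents outside $X$ lie in one component $C$ of $M(X)-X$. The border $F$ of $C$ contains $x$ and its other parents. For $u\in X\setminus De(x)$, any path from $x$ to $u$ in $M(\{u,x\})$ first returns to $X$ at a vertex of $F$. Hence $\pi(x)\subseteq F$. The set
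$$T=(F\cap An(\{u,x\}))\setminus\{u,x\}$$
belongs to $\mathcal T$ and avoids $De(x)$. Unless $u\in\pi(x)$, it meets every such path, and (D1) gives $u\perp x\mid T$.

If $x$ is held, then $\pi(x)=pa(x)$. In case (2), given $u$, choose $R\in\mathcal R$ that contains $pa(x)$ and avoids $u$, $x$ and the neighbours of $v$ later than $x$. Then $T=R\cap N_\Gamma[v]$ contains $pa(x)$ and consists of vertices earlier than $x$. Now apply (D2). □

**Lemma 5.** *Let a phase replace a task on $X$ by tasks that include one on $Y$. Put $\delta=|X|-d-1$ and $\delta'=|Y|-d-1$, and suppose that $\delta'>0$. Then*
$$\delta\ge(1+\lambda/d)\,\delta'.$$
*If $\lambda\ge2$, then also $\delta+d^2\ge(1+\lambda/(3d))(\delta'+d^2)$.*

**Proof.** Let $x\in Y$ be resolved. Put $K=\pi(x)\cap Y$, $Y_1=De(x)\cap Y$ and $Y_2=Y\setminus(Y_1\cup K)$. Recall that $Y$ lies in one block.

We first show that $K$ is complete in $H$. Take $a,b\in K$ and $T\in\mathcal T$ containing neither, and consider the paths from $a$ and $b$ to $x$ that define $\pi(x)$. If $x\notin T$, these paths make $a$ and $b$ adjacent to $x$ in $\Delta_T$, and Lemma 1(2) makes them adjacent to each other. If $x\in T$, both paths lie in $M(T\cup\{a,b\})$. Their last vertices before $x$ are parents of $x$, so they are equal or adjacent. Again $T$ does not d-separate $a$ and $b$.

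Next, take $c\in Y_1$ and $u\in Y_2$, and choose $T$ for $u$ as in Definition 4. A directed path from $x$ to $c$ avoids $T$, so $N_T[c]=N_T[x]$ by Lemma 1(2). Hence $u\perp c\mid T$, and $H$ has no edge between $Y_1$ and $Y_2$.

Since $Y$ has no split, $Y_2$ is empty. So at most $d$ vertices of $Y$ are earlier than $x$. Let $Y^*$ consist of the last $\delta'$ vertices of $Y$. We have shown that no vertex of $Y^*$ is resolved. Consequently, a resolved vertex later than some vertex of $Y^*$ lies in $X\setminus Y$.

Take $v\in Y^*$. By Lemma 4, $v$ is held and has more than $(\lambda-1)d$ later neighbours in $\Gamma$. Each cell containing $v$ supplies at most $d$ neighbours, so at least $\lambda$ such cells have a last vertex later than $v$. Choose the $\lambda$ with the latest last vertices.

The last vertex $y$ of each chosen cell is resolved. For a border, this follows from Lemmas 3 and 4(1). For a family, it follows from Lemma 4(2), because the neighbours of $v$ later than $y$ lie in at most $\lambda-1$ cells containing $v$. Thus each $v\in Y^*$ selects $\lambda$ vertices of $X\setminus Y$. Each vertex is last in at most one cell, so it is selected at most $d$ times. Therefore
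$$\delta-\delta'=|X\setminus Y|\ge\lambda\delta'/d.$$

By Lemma 4, the last $(\lambda-1)d$ vertices of $X$ are also resolved. They are therefore later than all of $Y^*$, and lie in $X\setminus Y$. For $\lambda\ge2$ this gives $\delta-\delta'\ge\lambda d/2$. Adding one third of the first bound to two thirds of this one proves the last assertion. □

**Theorem 1.** *Let $\lambda\ge1$ and $t\ge0$ be integers such that either*

(a) *$\lambda^2(1+\lambda/d)^t\ge n$, or*

(b) *$\lambda\ge2$ and $(1+\lambda/(3d))^t\ge1+n/d^2$.*

*Then a deterministic algorithm, given $d$, learns the equivalence class of every $n$-vertex DAG of in-degree at most $d$ in at most $2\min(t,n)+2$ rounds, with at most $d^{O(1)}n^4w_\lambda$ tests per round. In particular, $2^dn^{O(1)}$ tests suffice in $2\lceil(d+1)\ln n\rceil+2$ rounds.*

**Proof.** Run $t$ phases, stopping early if all tasks have $|X|\le d+1$. By Lemma 5 the larger sets shrink strictly, so there are at most $n$ phases. Under either hypothesis, the same lemma shows that every remaining task has $|X|\le d+\lambda^2$.

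Use one more round to perform Step 1 for every task. In the last round, for every task, every complete set $K$ of $\Gamma$ with $|K|\le d+1$, every $x\in K$ and every $u\in V\setminus\{x\}$, test in $G$ whether
$$u\perp x\mid(A\cup K)\setminus\{u,x\}.$$
Let $u$ and $x$ be nonadjacent, with $u$ earlier. By Lemma 2, some task holds $x$. The family of $x$ in $G_{V\setminus A}$ is one of its sets $K$, and the corresponding test finds a d-separator by (D2). Now (D4) gives the equivalence class.

It remains to count tests. The sum of $\max(|X|-d,0)$ over all tasks does not increase under partitions or splits. So at most $n$ tasks have $|X|>d$, and their sizes sum to at most $(d+1)n$. Each list $\mathcal P$ has at most $n$ members, since adding a member removes a vertex. A phase thus uses
$$O\big(n^2(dn|\mathcal R|+n^22^d)\big)$$
tests, which is within the bound by (2).

Each split discards a nonadjacent pair of $H$ and duplicates none. A task therefore yields at most $|X|^2$ new tasks, and the sizes of all final tasks sum to $O(d^2n^3)$.

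Consider a final task. The cells whose last vertex is among the first $d+1$ vertices of $X$ lie within those vertices. By Lemma 3, $\Gamma$ has at most $\binom{d+1}2\lambda^2$ edges. Every nonempty subgraph of $\Gamma$ therefore has a vertex of degree less than $\lambda(d+1)$. Deleting such vertices one by one shows that the number of nonempty sets $K$ is at most
$$|X|\sum_{i\le d}\binom{\lambda(d+1)-1}{i}\le|X|\,w_\lambda.$$
This bounds the last two rounds. For the final assertion, take $\lambda=1$ and $t=\lceil(d+1)\ln n\rceil$. □

Given $\mathcal R$, the computation between rounds is polynomial in $n$ and the number of tests, since complete minimal separators can be listed in polynomial time [7].

## 4. Optimality of the construction

Our lower bounds on rounds share the following argument.

**Lemma 6.** *Consider a random graphical model and random variables $\xi_1,\dots,\xi_r$ with these properties:*

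1. *for each $\rho\le r$ and each test, some function of $\xi_1,\dots,\xi_\rho$ equals the answer with probability at least $1-p$, conditionally on any values of $\xi_1,\dots,\xi_{\rho-1}$;*
2. *given $\xi_1,\dots,\xi_r$, no equivalence class has probability above $1/2$.*

*Then an $r$-round algorithm that is correct with probability at least $2/3$ needs at least $1/(6p)$ tests.*

**Proof.** Fix the random choices of an algorithm with $q$ tests. Simulate it, answering round $\rho$ by the functions in (1) and stopping before the budget is exceeded. The simulated tests of round $\rho$ depend only on $\xi_1,\dots,\xi_{\rho-1}$. Hence the simulation differs from the true run with probability at most $qp$. Its output depends only on $\xi_1,\dots,\xi_r$, so it is correct with probability at most $1/2$. Averaging over the random choices gives $2/3\le1/2+qp$. □

Fix positive integers $g,s,r$ and $m\ge\max(g,s)$. We construct a random DAG on disjoint sets $U_1,\dots,U_r$ of size $m$, a set $K_r$ of size $s$, and ordered sets $W_0,\dots,W_r$. The last vertex of $W_j$ is $z_j$. We write $W_{<j}$ and $U_{<j}$ for the unions over smaller indices.

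For $j\ge1$, each vertex of $W_j$ has a fixed *list* of at most $2g$ vertices. Let $W_0=\{a,z_0\}$, and let $W_1=\{z_1\}$ with list $W_0$. For $j\ge2$, put
$$E_j=W_{<j-1}\cup U_{<j}\cup\{z_{j-1}\}.$$
Partition each of $E_j$, $U_{j-1}$ and $W_{j-1}$ into as few parts of size at most $g$ as possible. For each part of $E_j$ and each part of $U_{j-1}$, the set $W_j$ has a vertex whose list is their union. For each part of $W_{j-1}$, it has a vertex whose list is that part.

The random choices are independent. They are a fair bit $\omega_0$ and, for $1\le j\le r$, a uniform $s$-subset $\omega_j=K_{j-1}$ of $U_j$. Put $D_j=U_j\setminus K_{j-1}$, and $D_0=K_{r+1}=\emptyset$. The edges are as follows.

- The set $K_0$ induces a complete DAG, directed by a fixed order of $U_1$.
- Both $a$ and $z_0$ are children of all of $K_0$. The edge $a\to z_0$ is present exactly when $\omega_0=1$.
- For $j\ge1$, the parents of a vertex of $W_j$ are $K_j$, its list, and its predecessor in $W_j$, if any.
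- For $j\ge0$, each vertex of $D_j\cup K_{j+1}$ has parent set $K_j\cup\{z_j\}$.

The in-degree is at most $s+2g+1$, and a topological order is
$$K_0,\,W_0,\ K_1,\,W_1,\,D_1,\ K_2,\,W_2,\,D_2,\ \dots,\ K_r,\,W_r,\,D_r.$$
To look past level $j$, a test will have to contain $K_{j-1}$ and avoid $D_j$, or make a similar guess at an earlier level. The next level makes these two sets indistinguishable in the moral graph.

**Lemma 7.** *This DAG has at most $g^2\big((1+6m/g^2)^r-1\big)$ vertices. For $g=1$ and fixed $r$, it has $O(m^{\lfloor r/2\rfloor+1})$ vertices.*

**Proof.** Put $n_j=|W_{<j+1}|+jm$. Then $n_0=2$, $n_1=m+3$, and the DAG has $n_r+s$ vertices. For $j\ge2$ we have $|E_j|=n_{j-2}+m+1\le n_{j-1}$, so
$$|W_j|=\lceil m/g\rceil\,\lceil |E_j|/g\rceil+\lceil |W_{j-1}|/g\rceil\le6mn_{j-1}/g^2.$$
Hence $n_j+s+g^2\le(1+6m/g^2)(n_{j-1}+g^2)$. Together with $n_1+s+g^2\le g^2+6m$, this gives the first bound. For $g=1$ we have $n_j\le2n_{j-1}+m(n_{j-2}+m+2)$, and induction gives the second. □

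**Lemma 8.** *An $r$-round algorithm that learns this random DAG with probability at least $2/3$ needs at least $\binom ms/(6r)$ tests.*

**Proof.** For $j\ge1$, the vertices before $W_j$ form the set
$$P_j=W_{<j}\cup U_{<j}\cup K_{j-1}\cup K_j.$$
The lists of $W_j$ cover $W_{<j}\cup U_{<j}$. Hence $An(\{z_j\})=P_j\cup W_j$. Every other vertex is a descendant of $z_j$. We need two further facts.

*(i) If $1\le j<r$ and $z_j\in An(Z)$, then each vertex of $K_j$ is adjacent in $M(Z)$ to every other vertex of $An(Z)\cap P_{j+1}$.* Indeed, each of those vertices is its parent, is its child, or shares with it a child in $W_j$.

*(ii) The graph $M(\{z_j\})$ does not depend on $\omega_i$ for $i<j$.* For $i=0$, the vertex $a$ is adjacent to $K_0$ and, through the common child $z_1$, to $z_0$ for either value of the bit.

For $i\ge1$, the only families that depend on $\omega_i$ are those of the vertices of $U_i\cup W_{i-1}\cup D_{i-1}\cup K_i$. They lie in $E_{i+1}\cup K_i$. Deleting $U_i$ from them leaves a collection of sets that does not depend on $\omega_i$. So only pairs between $U_i$ and $E_{i+1}\cup K_i$ could be affected, and all of these are always adjacent. The pairs with $E_{i+1}$ have a common child in $W_{i+1}$, and the pairs with $K_i$ are edges of the DAG. This proves (ii).

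Fix $j\ge1$ and a test $(u,v,S)$, and put $Z=S\cup\{u,v\}$. Call the test *lucky* if $Z\cap U_i=K_{i-1}$ for some $1\le i\le j$. Given $\omega_{j+1},\dots,\omega_r$, this has probability at most $r/\binom ms$. We give a rule, using only $\omega_j,\dots,\omega_r$, that answers the test correctly unless it is lucky. Note that these variables determine $P_j$.

*Case 1: $Z\not\subseteq P_j\cup W_j$.* Then $z_j\in An(Z)$. The parent sets of the vertices after $W_j$ depend only on $\omega_j,\dots,\omega_r$. By (ii), the same is true of $M(Z)$, and hence of the answer.

*Case 2: $Z\subseteq P_j\cup W_j$.* We claim that, unless the test is lucky, all of $(An(Z)\cap P_j)\setminus S$ lies in one component of $M(Z)-S$. This is clear if $Z\subseteq K_0$.

Otherwise, let $i\ge1$ be least with $Z\subseteq P_i\cup W_i$. Since $Z$ avoids $D_i$, there is a vertex $\kappa\in K_{i-1}\setminus Z$. It belongs to $An(Z)$ and is adjacent to every other vertex of $An(Z)\cap P_i$. For $i=1$ this holds by construction, and for $i>1$ it follows from (i) and the minimality of $i$. The claim follows if $i=j$ or $Z$ avoids $W_i$.

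In the remaining case, $i<j$ and $Z$ avoids $D_{i+1}$, so there is also a vertex $\kappa'\in K_i\setminus Z$. It lies in $An(Z)\cap P_i$ and is a parent of all of $W_i$. This proves the claim.

The answer is therefore unchanged if we add the missing vertices of $P_j$ to $M(Z)$ and make $P_j$ complete. The other edges come from the families of the vertices of $W_j$, up to the last one in $Z$. This graph depends only on $\omega_j,\dots,\omega_r$.

The two values of $\omega_0$ give different skeletons. Apply Lemma 6 with $\xi_\rho=\omega_{r+1-\rho}$ and $p=r/\binom ms$. □

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$, $1\le d<n$ and $r\ge1$, with $\mu$ as in (1),*
$$\big(n(2+\mu)^d\big)^c\le Q(n,d,r)\le\big(n(2+\mu)^d\big)^C.$$

**Proof.** Put $y=\mu/d$, so that $(1+y)^r=1+n/d^2$. The binomial theorem gives
$$1+d\big((1+y)^k-1\big)\le(1+\mu)^k\qquad(k=1,2,\dots).\tag{3}$$

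*Upper bound.* If $r\le3$, perform all tests with $|S|\le d$ in one round. They suffice by (D2) and (D4). Their number is at most $n^2(en/d)^d$, and $n/d\le(1+\mu)^3$ by (3).

If $r\ge4$, take $t=\lfloor r/2\rfloor-1\ge r/5$ and $\lambda=2+\lfloor3d((1+y)^5-1)\rfloor$. Condition (b) of Theorem 1 holds, and $\lambda\le3(1+\mu)^5$ by (3).

*Lower bound.* The subgraphs of a fixed matching give $2^{\lfloor n/2\rfloor}$ equivalence classes, while $q$ tests have at most $2^q$ outcomes. So $Q\ge\lfloor n/2\rfloor-1$. It remains to show that $(2+\mu)^d\le(nQ)^{O(1)}$. For $d<8$ this follows from $\mu\le n$.

Suppose that $\mu<10^6$. We use a hidden missing edge, as in the lower bounds of [3,9]. Take $d+1$ vertices, including $u$ and $v$. For a subset $S$ of the other vertices, order them as $S$, $u$, $v$, the rest, and include every forward edge except $u\to v$. The only d-separation in this DAG is $u\perp v\mid S$. On a complete DAG, a correct algorithm must therefore perform each of these $2^{d-1}$ tests with probability at least $1/3$. Hence $Q\ge2^{d-1}/3$, which suffices.

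Finally, let $d\ge8$ and $\mu\ge10^6$. Take
$$g=\lfloor(d-1)/4\rfloor\ge d/8,\qquad s=d-1-2g\ge d/3,\qquad m=\lfloor g^2y/6\rfloor\ge d\sqrt\mu.$$
By Lemma 7, the random DAG has at most $g^2n/d^2\le n$ vertices. In particular $r\le n$, and Lemma 8 gives $6nQ\ge(m/s)^s\ge\mu^{d/6}$. □

**Corollary 1.** *For $d=\Omega(\log n)$, learning with $2^{O(d)}$ tests is possible if and only if $r=\Omega(d\log(1+n/d^2))$. In particular, for $d=\Theta(\log n)$, polynomially many tests suffice if and only if $r=\Omega(\log^2n)$.*

**Proof.** By Theorem 2, the bound on the tests is equivalent to $\mu=O(1)$, that is, to $(1+n/d^2)^{1/r}=1+O(1/d)$. □

For fixed $d$ and $r$, the two constructions agree more closely.

**Theorem 3.** *Fix $d\ge4$ and $r\ge1$, and put $k=\lfloor r/2\rfloor+1$. As $n\to\infty$,*
$$Q(n,d,r)=\Omega\big(n^{(d-3)/k}\big)\qquad\text{and}\qquad Q(n,d,r)=O\big(n^{4+(d+1)/k}\big).$$

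**Proof.** For the lower bound, apply Lemmas 7 and 8 with $g=1$, $s=d-3$ and $m=\lfloor\varepsilon n^{1/k}\rfloor$, where $\varepsilon>0$ is small in terms of $r$. For the upper bound with $r=1$, use all tests with $|S|\le d$. For $r\ge2$, use Theorem 1(a) with $t=k-2$ and $\lambda=\lceil dn^{1/k}\rceil$. □

The best two-round method thus uses $n^{d/2+O(1)}$ tests. A third round leaves the coefficient of $d$ unchanged, and a fourth lowers it to $1/3$.

## 5. Two classes that require many rounds

We now show that the polynomial algorithms of [3,13] and [1] have no comparable parallel versions.

**Theorem 4.** *Let $n\ge8r$ be even. Any $r$-round algorithm that learns, with probability at least $2/3$, every $n$-vertex DAG that is alone in its equivalence class needs at least $(2r)^{2\lfloor n/(8r)\rfloor}/6$ tests. Hence polynomially many tests require $\Omega(n)$ rounds.*

**Proof.** Choose a uniform ordered partition of $V$ into layers of size two. Give each vertex all vertices of earlier layers as parents. Every edge lies in a v-structure, so the DAG is alone in its class. We have $u\perp v\mid S$ exactly when $\{u,v\}$ is a layer and $S$ is the union of the earlier layers.

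Put $\ell=\lfloor n/(8r)\rfloor$. Let $\xi_\rho$ reveal the next $\ell$ layers at each end, and predict independence only when the layers revealed so far imply it.

Let $Y$ be the set of vertices not revealed before $\xi_\rho$, so that $|Y|\ge n/2$. The prediction fails only if $(S\cup\{u,v\})\cap Y$ is a union of initial layers of $Y$, with size between $2\ell$ and $|Y|-2\ell$. This has probability at most
$$1\Big/\binom{n/2}{2\ell}\le(2r)^{-2\ell}.$$
At least two layers remain hidden at the end, so Lemma 6 applies. □

With latent variables, tests involve only the $n$ observed variables, and two models are equivalent if they answer all tests alike. Such a model is represented by a maximal ancestral graph (MAG), in which we may read $u\leftrightarrow v$ as a latent common parent [10,11,12]. A graph with directed and bidirected edges is *ancestral* if no arrowhead points to an ancestor of the other end of its edge. It is *maximal* if no inducing path joins nonadjacent vertices. A path is *inducing* if each interior vertex is a collider and an ancestor of an end.

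**Theorem 5.** *Let $n\ge3(r+1)$. Any $r$-round algorithm that learns, with probability at least $2/3$, the equivalence class of every $n$-vertex MAG of maximum degree at most five needs at least $2^\ell/6$ tests, where $\ell=\lfloor(\lfloor n/3\rfloor-1)/r\rfloor$. Hence polynomially many tests require $\Omega(n/\log n)$ rounds.*

**Proof.** Take vertices $a_i,b_i,c_i$ and independent fair bits $\beta_i$, for $1\le i\le\lfloor n/3\rfloor$. Include the edges
$$a_i\to a_{i+1},\qquad b_i\to b_{i+1},\qquad a_i\leftrightarrow b_{i+1},\qquad b_i\leftrightarrow a_{i+1}.$$
These bidirected edges form two disjoint paths, which we call zigzags. Add $a_i\leftarrow c_i\to b_i$ if $\beta_i=1$, and $a_i\leftrightarrow c_i\leftrightarrow b_i$ if $\beta_i=0$.

The graph is ancestral and has degree at most five. To check maximality, consider an inducing path with interior vertices. Since the graph is ancestral, there are at least two of them. No $c_i$ is among them, because a collider $c_i$ has no children. They therefore lie on one zigzag and include both an $a$-vertex and a $b$-vertex. So the ends are some $a_i$ and $b_j$, the interior $a$-vertices have indices below $i$, and the interior $b$-vertices have indices below $j$. The two end edges must then be bidirected, and the whole path lies on the zigzag. If $i<j$, its interior vertex $a_{j-1}$ contradicts the bound on the indices. The case $j<i$ is symmetric. Thus the graph is a MAG.

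Different bit strings give inequivalent models. Indeed, a separator of $a_i$ and $b_i$ must contain $c_i$ when $\beta_i=1$, and must omit it when $\beta_i=0$.

Realize the model by a DAG with one latent parent for each zigzag edge, and with latent vertices $p_i\to a_i$ and $q_i\to b_i$. Put $p_i\leftarrow c_i\to q_i$ if $\beta_i=1$, and $p_i\to c_i\leftarrow q_i$ otherwise. Call a test $(u,v,S)$ *wrong at $j$* if $c_j\in S$ and $\beta_j=0$, or if $c_j\notin S$ and $\beta_j=1$. We claim that its answer then does not depend on $\beta_l$ for $l>j$.

Put $Z=S\cup\{u,v\}$. Changing $\beta_l$ alters $M(Z)-S$ only within $\{p_l,c_l,q_l\}$. This triple is attached to the rest only through $p_l$, when $a_l\in An(Z)$, and through $q_l$, when $b_l\in An(Z)$. If $c_l\in\{u,v\}$, it is adjacent to these attachment vertices for both values of the bit, and the answer is unchanged.

Otherwise the change can matter only by connecting or disconnecting $p_l$ and $q_l$, with $a_l,b_l\in An(Z)$. In that case $An(Z)$ contains all $a_i,b_i$ with $i\le l$. The latent parents along the two zigzags form paths in $M(Z)-S$ that join $p_l$ to one of $p_j,q_j$, and $q_l$ to the other. Since the test is wrong at $j$, the vertices $p_j$ and $q_j$ are adjacent or are joined through $c_j$. So $p_l$ and $q_l$ are connected for either value of $\beta_l$, which proves the claim.

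Let $\xi_\rho$ be the $\rho$-th group of $\ell$ consecutive bits. With conditional probability $1-2^{-\ell}$, a given test is wrong somewhere in this group, and its answer can then be computed with all later bits set to zero. At least one bit is never revealed. Apply Lemma 6. □

## 6. Conclusions

A single d-separation tree gives a parallel algorithm whose cost is governed by the treewidth of the moral graph. Alternating ancestral partitions with splits replaces the treewidth by the in-degree, at the price of $O(d\log n)$ rounds. Theorem 2 shows that this method is optimal, up to a polynomial, for every number of rounds. By Theorems 4 and 5, neither identifiability of the DAG nor bounded degree with latent variables permits polynomially many tests in few rounds.

These results concern worst-case counts for an exact oracle, and the algorithm is given a bound on the in-degree. We have not optimized the polynomial factors. The conditioning sets can be large, as they are when the moral graph is found by conditioning on all remaining variables, so the finite-sample behaviour of the method requires a separate analysis.
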